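# Undecidability and PSPACE-Hardness of Infinite Horizon Long-Only Portfolio Choice with Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without transaction costs, the infinite horizon consumption and investment problem with independent, identically distributed returns reduces to one static concave program. With them, it has resisted solution beyond a few assets. We show that this difficulty is intrinsic. The model is in discrete time, with finitely many return scenarios, power or logarithmic utility, one proportional cost rate, and no short sales or borrowing. For every fixed rational cost rate and risk aversion, the feasible domain of any stationary stochastic linear program with bounded rational constraints is a section of a level set of the value function of such a market. Consequently, there is a single market in which it is undecidable whether a given trade is optimal. For relative risk aversion below one, it is undecidable whether a given market has finite value. When the number of assets may grow, computing the value or a first trade to inverse polynomial accuracy is PSPACE-hard.

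**Keywords:** stochastic programming, dynamic programming, infinite horizon, transaction costs, shadow prices, computational complexity

**AMS Classification:** 90C15, 90C39, 90C60, 91G10

## 1 Introduction

An institution with no foreseeable end must decide in every period how much to spend and how to invest the rest. With stationary independent returns and free trading, Samuelson [20] and Merton [17] solved this problem explicitly. Transaction costs, as in Constantinides [6] and Davis and Norman [7], make the entire vector of holdings the state. This example led Birge and Zhao [1] to a cutting plane method for general stationary convex stochastic programs. They found that even the domain $D^*$ of the value function of a general program can be difficult to construct.

The portfolio problem looks much easier than the general one. Its dynamics are diagonal, its domain is known, its value function is homogeneous, and the friction is described by one number. One may therefore hope for a method that uses this structure to handle many assets. We show instead that the portfolio problem contains the general problem of finding $D^*$.

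Fix any rational cost rate $0<a<1$ and any rational utility exponent $\gamma<1$. Consider markets with finitely many equally likely scenarios and strictly positive returns, in which the investor can neither sell short nor borrow. We prove the following.

1. Every stationary stochastic linear program with bounded rational constraints can be converted in polynomial time into such a market. A state belongs to $D^*$ exactly when the value of a corresponding portfolio reaches an explicit bound (Lemma 2.1 and Theorem 4.5).
2. There is one market in which no algorithm decides whether a given portfolio attains a fixed rational value, or whether a given trade is optimal (Theorem 5.1).
3. For $0<\gamma<1$, no algorithm decides whether a given market has finite value, even with a fixed number of assets (Theorem 5.2).
4. Computing the value within $\varepsilon$, or an $\varepsilon$-optimal first trade, is PSPACE-hard, even when all data and $1/\varepsilon$ are written in unary (Theorem 6.2). For logarithmic utility, the value can be computed in polynomial space, so this bound is sharp.

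The markets are free of arbitrage under the transaction costs, and their returns lie in an interval that depends only on $a$ and $\gamma$. The construction chooses the discount factor and the interest rate. The interest rate is positive if $\gamma\ge0$ and may be negative if $\gamma<0$.

Work on several assets has concentrated on numerical schemes (Muthuraman and Kumar [18]; Cai, Judd, and Xu [4]) and on expansions for small costs (Possamaï, Soner, and Touzi [19]). The iteration bounds for infinite horizon cutting plane methods in Ju and Lan [13] and Leclère [15] are exponential in the state dimension. In continuous time, finiteness of the value has been characterized explicitly for one risky asset by Choi, Sîrbu, and Žitković [5], and for costs on only one of the risky assets by Hobson, Tse, and Zhu [9]. Our third result excludes any effective criterion in the discrete-time model with many assets.

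The closest negative results concern other models. They include PSPACE-hardness for multistage programs with decision-dependent probabilities (Dyer and Stougie [8]) and for compound options (Braverman and Pasricha [3]), and undecidability of stability in linear model predictive control (Löfberg [16]). We know of no earlier result of either kind for the portfolio problem studied here.

Several tools are borrowed. Shadow prices come from Jouini and Kallal [12] and Kallsen and Muhle-Karbe [14]. Our starting market is close to the horse race with costs of Iyengar and Cover [11]. The hard programs use a standard matrix encoding of Post's problem (see Blondel and Canterini [2]) and Shen's version [22] of Shamir's protocol [21]. The new step is to make an optimal investor carry out an arbitrary program.

Section 2 defines the two problems. Section 3 builds the market, and Section 4 identifies its optimal policies. Sections 5 and 6 treat exact and approximate solution. Section 7 discusses the limits of the results.

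## 2 Problem Setting

The rational numbers $a\in(0,1)$ and $\gamma<1$ are fixed throughout. Let $u(c)=c^\gamma/\gamma$ if $\gamma\neq0$ and $u(c)=\log c$ if $\gamma=0$, with $u(0)=-\infty$ for $\gamma\le0$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\circ$ for the componentwise product, and $\Delta_m$ for the probability simplex in $\mathbb R^m$.

### The portfolio problem

A *market* has cash (asset $0$), $n$ risky assets, a rational discount factor $\delta\in(0,1)$, and a finite list of equally likely scenarios $\xi$. Scenario $\xi$ has a vector $R_\xi$ of positive rational gross returns, with $R_{\xi,0}=1+r$ for all $\xi$. Scenarios in different periods are independent.

Changing the holdings from $x$ to $y$ releases

$$C(x,y)=\sum_{i=0}^n(x_i-y_i)-a\sum_{i=1}^n|x_i-y_i|$$

for consumption. The value of a portfolio $x\ge0$ is

$$\begin{aligned}U(x)=\sup\quad&E\sum_{t=0}^\infty\delta^t u(C(x_t,y_t))\\ s.t.\quad&x_{t+1}=R_{\xi_{t+1}}\circ y_t,\quad y_t\ge0,\quad C(x_t,y_t)\ge0,\quad x_0=x,\end{aligned}\tag{2.1}$$

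where $y_t$ may depend on $\xi_1,\dots,\xi_t$. A first trade $y_0$ is *$\varepsilon$-optimal* if it begins a policy of value at least $U(x)-\varepsilon$. It is *optimal* if this holds for every $\varepsilon>0$.

The function $C$ is concave and positively homogeneous, and $C(x,y)\ge C(x,x')+C(x',y)$. Hence

$$U(x)\ge U(x')\quad\text{whenever }C(x,x')\ge0.\tag{2.2}$$

### Stationary programs

A *program* has a state $z$, a control $v$, a nonempty rational polytope $K$, and $L\ge2$ rational affine maps $S_1,\dots,S_L$. The pair $(z,v)$ must lie in $K$. An index $j$ is then drawn uniformly, and the next state is $S_j(z,v)$. The *domain* $D^*$ consists of the states from which the constraint can be met forever, whatever indices are drawn. For a stage cost that is bounded on $K$ and infinite elsewhere, this is the set $D^*$ of [1].

A *standard program* is given by $d\times m$ matrices $A_0,A_1,\dots,A_L$. In state $z$, one chooses a *decision* $\lambda\in\Delta_m$ with $A_0\lambda=z$, and the next state is $A_j\lambda$. The decision $\lambda$ is *viable* if $A_j\lambda\in D^*$ for $j=1,\dots,L$. Thus $D^*$ is the image under $A_0$ of the viable decisions. For $\theta>1$, the program is *$\theta$-flat* if every column of every $A_j$, $0\le j\le L$, sums to one and has entries in $[1/(\theta d),\theta/d]$.

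**Lemma 2.1** *Fix a rational $\theta>1$. From a program one can compute in polynomial time a $\theta$-flat standard program and injective affine maps $z\mapsto\tilde z$ and $(z,v)\mapsto\lambda(z,v)$ with the following properties. The decisions available at $\tilde z$ are exactly the $\lambda(z,v)$ with $(z,v)\in K$, and $A_j\lambda(z,v)$ is the image of $S_j(z,v)$. In particular, $z$ is in the domain of the first program if and only if $\tilde z$ is in the domain of the second.*

**Proof.** Let $M>0$ bound the sum of the slacks of the inequalities defining $K$, over $K$. Let $\lambda(z,v)$ be the slack vector divided by $M$, with one further coordinate that makes the sum one. This affine map is injective because $K$ is bounded, and $\lambda(z,v)\in\Delta_m$ if and only if $(z,v)\in K$.

Let the affine equations $Q(\lambda)=0$ describe its range, and let $(z(\lambda),v(\lambda))$ be an affine left inverse. Put

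$$A_0'\lambda=(z(\lambda),Q(\lambda)),\qquad A'_j\lambda=(S_j(z(\lambda),v(\lambda)),0).$$

Affine maps on a simplex are given by matrices. Suppose that these have $d-1$ rows and entries bounded in absolute value by $B\ge1$. Compose them with

$$\iota(p)=\Big(\tfrac1d+\zeta p_1,\ \dots,\ \tfrac1d+\zeta p_{d-1},\ \tfrac1d-\zeta\textstyle\sum_ip_i\Big),\qquad \zeta=\frac{1-1/\theta}{d^2B}.\tag{2.3}$$

The resulting matrices are $\theta$-flat, and $\tilde z=\iota(z,0)$ has the stated properties. □

We also need a measure of near feasibility. A *$T$-step plan* assigns a decision $\lambda(j_1,\dots,j_k)\in\Delta_m$ to each sequence of indices of length $0\le k\le T$. Its *defect* is

$$E\sum_{k=1}^T\big\|A_0\lambda(j_1,\dots,j_k)-A_{j_k}\lambda(j_1,\dots,j_{k-1})\big\|,$$

with independent uniform indices.

**Lemma 2.2** *Let $\psi\ge0$ be continuous on $\Delta_m$. Suppose that for every $T$ there are $T$-step plans for which the defect plus the value of $\psi$ at the first decision is arbitrarily small. Then $\psi(\lambda)=0$ for some viable $\lambda$.*

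**Proof.** The $T$-step plans form a compact set, so one of them makes the sum zero. A diagonal subsequence as $T\to\infty$ gives an infinite plan that satisfies every equation. Its first decision is viable and is a zero of $\psi$. □

## 3 A market for a given program

We start from two risky assets. In each period one of them gains and the other loses, and the optimal investor sells some of the first and buys some of the second. We then replace each asset by a class of copies whose returns carry additional noise with mean zero.

To lose nothing from this change, the investor must hedge the noise exactly, which imposes linear equations on the holdings. The investor must also never buy from the winning class. For some assets in that class the return leaves nothing to sell either. These assets pass untouched from one period to the next and serve as memory.

### The two underlying assets

Let $0<\rho<1$ and $1/2\le\beta\le1$, where $\beta=1$ is used only if $\gamma>0$. Put $g_1=1/\rho$ if $\gamma\ge0$ and $g_1=1$ if $\gamma<0$. Define

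$$g_2=\rho g_1,\qquad\delta=\frac{2\beta}{g_1^\gamma+g_2^\gamma},\qquad q_i=\frac\delta2g_i^{\gamma-1},\qquad 1+r=\frac1{q_1+q_2}.$$

Then $0<\delta<1$, $q_2>q_1$, and $q_1g_1+q_2g_2=\beta$. The last identity gives $1+r>g_2$, so $r>0$ if $\gamma\ge0$. Define $h_1,h_2,w_1,w_2$ by

$$q_1h_1+q_2h_2=1-a,\qquad q_1h_2+q_2h_1=1+a,\tag{3.1}$$

$$h_1w_1+h_2w_2=g_1,\qquad h_2w_1+h_1w_2=g_2.\tag{3.2}$$

The $g_i$ will be the growth factors of optimal wealth, the $q_i$ state prices, the $h_i$ payoffs, and the $w_i$ the amounts held in the two classes.

**Lemma 3.1** *There are rational $\theta>1$ and $\rho,\sigma_0\in(0,1)$, depending only on $a$ and $\gamma$, such that $\rho^\gamma$ and $\sqrt\rho$ are rational and the following holds. For all $\beta\in[1/2,1]$ and $L\ge2$, with $\sigma=\sigma_0w_1/L$,*

$$h_1\ge(1-a)\theta^2g_1,\qquad 0<2h_2\le\frac{\rho^2g_1}{\theta^2},\qquad\frac\rho\theta\le\frac{w_2-(L\rho+1)\sigma}{w_1-L\sigma}\le\rho.\tag{3.3}$$

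*Moreover, $h_1>h_2$, and $h_1,h_2,w_1,w_2$ lie between positive constants that depend only on $a$ and $\gamma$.*

**Proof.** Let $k=q_2/q_1=\rho^{\gamma-1}$. Since $q_1g_1=\beta/(1+\rho^\gamma)$, solving (3.1) gives

$$\frac{h_{1,2}}{g_1}=\frac{1+\rho^\gamma}{\beta}\Big(\frac1{k+1}\pm\frac a{k-1}\Big).$$

Define $\rho_0\in(0,1)$ by $\rho_0^{\gamma-1}=(1+a)/(1-a)$, and choose $\theta>1$ with $\theta^2<1+\rho_0^\gamma$. As $\rho$ increases to $\rho_0$, the ratio $h_2/g_1$ tends to zero through positive values, and $h_1/g_1$ tends to $(1-a)(1+\rho_0^\gamma)/\beta$. Both limits are uniform in $\beta$.

By (3.2), $w_1=g_1(h_1-\rho h_2)/(h_1^2-h_2^2)>0$ and

$$\frac{w_2}{w_1}=\frac{\rho h_1-h_2}{h_1-\rho h_2}.$$

This ratio does not depend on $\beta$, is less than $\rho$, and tends to $\rho_0$. For $\rho$ slightly below $\rho_0$, therefore, the first two conditions in (3.3) hold and $\rho/\theta<w_2/w_1<\rho$. Take such a $\rho$ that is the $2b$-th power of a rational, where $b$ is the denominator of $\gamma$. The third condition then holds if $2\sigma_0\le w_2/w_1-\rho/\theta$. The last assertion follows from the formulas. □

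We fix these $\theta,\rho,\sigma_0$. From now on $\beta$ is rational and $A_0,\dots,A_L$ is a $\theta$-flat standard program. For $s\in\{0,1\}$, write $\bar s=1-s$.

### Details of the construction

**Step 1: Assets.** The risky assets fall into classes $0$ and $1$. For each $s$ there are

- a group $\Lambda_s$ of $m$ *decision assets*, in class $\bar s$;
- for each $j=1,\dots,L$, a *bank* $(s,j)$ of $d$ assets, in class $s$;
- one *filler* asset, in class $s$.

Thus $n=2(m+Ld+1)$. Bank and filler assets are called *auxiliary*. In each class we number them $1,\dots,Ld+1$.

**Step 2: Target portfolios.** For $\lambda\in\mathbb R^m$, let $\Phi_s\lambda$ be the portfolio with no cash and the following holdings, which are linear in $\lambda$.

| Assets | Class | Holding in $\Phi_s\lambda$ |
|---|---|---|
| $\Lambda_{\bar s}$ | $s$ | $0$ |
| bank $(s,j)$ | $s$ | $\sigma A_0\lambda$ |
| filler of class $s$ | $s$ | $(w_1-L\sigma)\sum_k\lambda_k$ |
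| $\Lambda_s$ | $\bar s$ | $\sigma\lambda$ |
| bank $(\bar s,j)$ | $\bar s$ | $\sigma\rho A_j\lambda$ |
| filler of class $\bar s$ | $\bar s$ | $(w_2-(L\rho+1)\sigma)\sum_k\lambda_k$ |

For $\lambda\in\Delta_m$ this portfolio is nonnegative. It holds $w_1$ in class $s$ and $w_2$ in class $\bar s$.

For any portfolio $y$, let $\lambda^s(y)$ be its holdings in $\Lambda_s$ divided by $\sigma$. For each auxiliary asset $i$, define the linear form

$$\chi_i(y)=y_i-\big(\Phi_0\lambda^0(y)+\Phi_1\lambda^1(y)\big)_i.$$

It involves only asset $i$ and the decision assets. Its coefficients are at most $w_1/\sigma$ in absolute value, and it vanishes at every $\Phi_s\lambda$.

**Step 3: Scenarios and returns.** A scenario is $\xi=(s,j,i,\pm)$. Here $s\in\{0,1\}$ is its *phase*, $j\in\{1,\dots,L\}$ is its *index*, and $i$ numbers an auxiliary asset of class $\bar s$. There are $4L(Ld+1)$ scenarios.

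Let $h'=(Lh_1-(1-a)g_1)/(L-1)$, which lies in $[h_1,2h_1]$. Let $\pi_{s,j}$ be the linear form with coefficient

- $1+r$ on cash;
- $h_2$ on every asset of class $\bar s$;
- $(1-a)g_1$ on bank $(s,j)$, and $h'$ on the other banks of class $s$;
- $h_1$ on the remaining assets of class $s$.

Let the *shadow price* vector $P^s$ equal $1$ on cash, $1-a$ on class $s$, and $1+a$ on class $\bar s$. Define the returns $R_\xi$ by the identity

$$P^s\cdot(R_\xi\circ y)=\pi_\xi(y):=\pi_{s,j}(y)\pm\frac{h_2\sigma}{2w_1}\chi_i(y)\qquad\text{for all }y.\tag{3.4}$$

**Step 4: Initial portfolios.** For $z\in\Delta_d$, let $x(z)$ hold $\sigma z$ in each bank of class $0$, $w_1-L\sigma$ in the filler of class $0$, and $1-(1-a)w_1$ in cash. It holds nothing else. The cash is positive because (3.1) and (3.2) give $(1-a)w_1+(1+a)w_2=\beta$. Also $P^0\cdot x(z)=1$.

The last term in (3.4) changes each coefficient by at most $h_2/2$. All returns therefore lie between positive constants that depend only on $a$ and $\gamma$. That term does not involve the auxiliary assets of class $s$. By (3.3), in a scenario with phase $s$ and index $j$, the return is

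$$\begin{cases}\text{exactly }g_1&\text{on bank }(s,j),\\ \text{at least }\theta^2g_1&\text{on the other auxiliary assets of class }s,\\ \text{at most }\rho^2g_1/\theta^2&\text{on class }\bar s.\end{cases}\tag{3.5}$$

Given a current phase $s$, call the next scenario $\xi$ a *repeat* if its phase is $s$ and a *switch* otherwise. Let $g(s,\xi)$ be $g_1$ for a repeat and $g_2$ for a switch.

**Lemma 3.2** *For every phase $s$, every vector $y$, every $\lambda\in\Delta_m$, and every scenario $\xi$,*

$$P^s\cdot y=\delta E_\xi\big[g(s,\xi)^{\gamma-1}\pi_\xi(y)\big],\tag{3.6}$$

$$\pi_\xi(\Phi_s\lambda)=g(s,\xi).\tag{3.7}$$

**Proof.** Let $\bar\pi_{s'}$ be the average of $\pi_\xi$ over the scenarios of phase $s'$. Its coefficients are $1+r$ on cash, $h_1$ on class $s'$, and $h_2$ on the other class. The right side of (3.6) is $q_1\bar\pi_s(y)+q_2\bar\pi_{\bar s}(y)$, which equals $P^s\cdot y$ by (3.1).

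At $\Phi_s\lambda$ every $\chi_i$ vanishes, and banks of the same class have equal totals. Hence $\pi_\xi(\Phi_s\lambda)=\bar\pi_{s'}(\Phi_s\lambda)$, where $s'$ is the phase of $\xi$. Now (3.2) gives (3.7). □

**Note:** The weights $(1+r)\delta g^{\gamma-1}$ define an equivalent probability. By (3.6), asset prices multiplied by $P^s$ and discounted at rate $r$ are martingales under it. They lie between the bid and ask prices, so the market has no arbitrage under the transaction costs, even if short sales and borrowing are allowed (compare [12]).

## 4 Optimal policies

Let $s_t$ be the phase of $\xi_t$, and let $s_0=0$. The construction is symmetric, so everything below has a counterpart for $s_0=1$. Put

$$\Gamma_t=\prod_{k=1}^tg(s_{k-1},\xi_k),\qquad\hat x_t=x_t/\Gamma_t,\qquad\hat y_t=y_t/\Gamma_t,$$

$$c_t=C(\hat x_t,\hat y_t),\qquad W_t=P^{s_t}\cdot\hat x_t.$$

The definition of $C$ gives $c_t=W_t-P^{s_t}\cdot\hat y_t-\ell_t$, where

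$$\ell_t=2a\sum_{i\in\text{class }s_t}(\hat y_{t,i}-\hat x_{t,i})^++2a\sum_{i\in\text{class }\bar s_t}(\hat x_{t,i}-\hat y_{t,i})^+.\tag{4.1}$$

Thus $\ell_t$ is the loss from buying winners or selling losers.

Multiply the one-step probabilities by $\delta g^\gamma/\beta$, and write $\tilde E$ for expectation under the resulting probability. Under it, switches occur independently with probability $p=\rho^\gamma/(1+\rho^\gamma)$. The other three components of each scenario remain independent and uniform. Equation (3.6) becomes the budget identity

$$W_t=c_t+\ell_t+\beta\tilde E_tW_{t+1},\tag{4.2}$$

where $\tilde E_t$ is conditional on the first $t$ scenarios. The value of a policy is

$$u_0+\tilde E\sum_{t\ge0}\beta^tu(c_t).\tag{4.3}$$

Here $u_0=0$ if $\gamma\ne0$, and $u_0=\beta\log(g_1g_2)/(2(1-\beta)^2)$ if $\gamma=0$.

We first show that a feasible solution of the program can be followed without loss.

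**Lemma 4.1** *Let $\lambda$ be viable and $z=A_0\lambda$. There is a policy from $x(z)$ with $y_0=\Phi_0\lambda$ and with $W_t=1$, $\ell_t=0$, and $c_t=1-\beta$ for all $t$.*

**Proof.** Set $\lambda_0=\lambda$. At a repeat, let $\lambda_t=\lambda_{t-1}$. At a switch with index $j$, choose a viable $\lambda_t$ with $A_0\lambda_t=A_j\lambda_{t-1}$. Let $\hat y_t=\Phi_{s_t}\lambda_t$. Then $W_t=1$ by (3.7). In view of (4.2), it remains to prove $\ell_t=0$.

At time $0$, class $0$ is not traded and class $1$ is only bought. Let $t\ge1$, with phase $s$ and index $j$, so that $\hat x_t=R_{\xi_t}\circ\hat y_{t-1}/g$ for the appropriate $g\in\{g_1,g_2\}$. We use (3.5) for each kind of asset.

Bank $(s,j)$ arrives with $\sigma A_0\lambda_{t-1}$ after a repeat. After a switch it arrives with $(g_1/g_2)\sigma\rho A_j\lambda_{t-1}=\sigma A_j\lambda_{t-1}$. In both cases this equals $\sigma A_0\lambda_t$, so the bank is not traded.

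Give each bank asset the size $\nu=\sigma/d$ and each filler the size $\nu=w_1-L\sigma$. By flatness and (3.3), the target holding of an auxiliary asset lies in $[\nu/\theta,\theta\nu]$ when the phase equals its class, and in $[\rho\nu/\theta,\rho\theta\nu]$ otherwise. Every other auxiliary asset of class $s$ therefore arrives with at least $\theta\nu$ and is not bought. Every auxiliary asset of class $\bar s$ arrives with at most $(\rho^2g_1/\theta^2)\theta\nu/g_2=\rho\nu/\theta$ and is not sold.

The group $\Lambda_{\bar s}$ is in class $s$ and has target zero, so it is not bought. The group $\Lambda_s$ is in class $\bar s$. It arrives with zero after a switch and with at most $\sigma\lambda_{t-1}=\sigma\lambda_t$ after a repeat, so it is not sold. □

The converse is the main point: any policy with small losses and nearly constant $W_t$ must follow the program. In what follows, $\kappa$ denotes positive numbers bounded by a polynomial in $d,m,L$ that depends only on $a$ and $\gamma$. Its value may change from line to line.

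For a policy, put

$$e_t=\tilde E_t|W_{t+1}-1|.$$

Let $\lambda_t\in\Delta_m$ be $\lambda^{s_t}(\hat y_t)$ divided by the sum of its entries, or a fixed point of $\Delta_m$ if that sum is zero.

**Lemma 4.2** *Every policy satisfies*

$$\|\hat y_t-\Phi_{s_t}\lambda_t\|\le\kappa e_t,\qquad t\ge0,\tag{4.4}$$

$$\|A_0\lambda_t-A\lambda_{t-1}\|\le\kappa(\ell_t+e_{t-1}+e_t),\qquad t\ge1,\tag{4.5}$$

*where $A=A_0$ if $\xi_t$ is a repeat and $A=A_j$ if it is a switch with index $j$. If $x_0=x(z)$, then also $\|A_0\lambda_0-z\|\le\kappa(\ell_0+e_0)$.*

**Proof.** Write $y=\hat y_t$ and $s=s_t$. Each scenario has conditional probability at least $1/\kappa$, and $W_{t+1}=\pi_\xi(y)/g(s,\xi)$. Hence

$$|\pi_\xi(y)-g(s,\xi)|\le\kappa e_t\qquad\text{for all }\xi.\tag{4.6}$$

Comparing two scenarios that differ only in sign gives $|\chi_i(y)|\le\kappa e_t$ for every auxiliary asset $i$. Thus, up to an error of norm $\kappa e_t$, the portfolio $y$ is the sum of $\Phi_s\lambda^s(y)$, $\Phi_{\bar s}\lambda^{\bar s}(y)$, and its cash holding $b\ge0$.

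Let $\alpha,\alpha'\ge0$ be the sums of the entries of $\lambda^s(y)$ and $\lambda^{\bar s}(y)$. Apply (4.6) to a repeat and to a switch. By (3.7),

$$|(\alpha-1)g_1+\alpha'g_2+(1+r)b|\le\kappa e_t,$$

$$|(\alpha-1)g_2+\alpha'g_1+(1+r)b|\le\kappa e_t.$$

Subtracting $\rho$ times the first expression from the second gives

$$(1-\rho^2)g_1\alpha'+(1-\rho)(1+r)b\le\kappa e_t.$$

Both terms are nonnegative. So $\alpha'$ and $b$ are at most $\kappa e_t$, and then so is $|\alpha-1|=\|\lambda^s(y)-\lambda_t\|$. This proves (4.4).

Now let $\xi_t$ have phase $s$ and index $j$. By (3.5) and (4.4), bank $(s,j)$ is within $\kappa e_{t-1}$ of $\sigma A\lambda_{t-1}$ before trading. After trading it is within $\kappa e_t$ of $\sigma A_0\lambda_t$. By (4.1),

$$\|(A_0\lambda_t-A\lambda_{t-1})^+\|\le\kappa(\ell_t+e_{t-1}+e_t).$$

Both $A_0\lambda_t$ and $A\lambda_{t-1}$ are probability vectors, so the norm of their difference is twice the left side. This proves (4.5). The same argument for bank $(0,1)$ at time $0$ proves the last claim. □

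**Lemma 4.3** *Let $T\ge1$ and $N=\lceil2T/p\rceil$. For a policy, let $\Xi=\sum_{t=0}^N\tilde E(\ell_t+e_t)$. There is a $T$-step plan with first decision $\lambda_0$ and defect at most $\kappa\Xi$.*

**Proof.** Let $\tau_k$ be the time of the $k$-th switch. Given $\tau_1=1$, the mean of $\tau_T$ is at most $T/p$. By Markov's inequality, the event $\{\tau_1=1,\ \tau_T\le N\}$ has probability at least $p/2$.

On this event, condition on all components of $\xi_1,\dots,\xi_N$ except the indices $j_1,\dots,j_T$ drawn at times $\tau_1,\dots,\tau_T$. These indices remain independent and uniform. For some value of the conditioning, the conditional mean of $\sum_{t\le N}(\ell_t+e_t)$ is at most $2\Xi/p$. Fix that value.

Define $\lambda(j_1,\dots,j_k)=\lambda_{\tau_{k+1}-1}$ for $k<T$ and $\lambda(j_1,\dots,j_T)=\lambda_{\tau_T}$. Each of these depends only on the indices shown, and the first is $\lambda_0$. To bound the $k$-th term of the defect, add (4.5) over the switch at $\tau_k$ and, if $k<T$, over the repeats before $\tau_{k+1}$. These sets of times are disjoint, which gives the bound. □

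It remains to show that $\Xi$ is small for a policy whose value is close to an explicit upper bound. Let

$$\varphi(W)=W-1-u(W)+u(1).$$

This function is convex, $\varphi(1)=\varphi'(1)=0$, and $\varphi''$ is bounded below by a positive constant on $(0,2]$. Hence

$$|W-1|\le\kappa\big(\sqrt{\varphi(W)}+\varphi(W)\big)\qquad\text{for }W\ge0.\tag{4.7}$$

For $\beta<1$, put $\mu=1-\beta$ and $\bar U=u_0+u(\mu)/\mu$.

**Lemma 4.4** *Let $\beta<1$ and $W_0=1$. Every policy has value at most $\bar U$. If its value is at least $\bar U-\varepsilon$ and $\varepsilon\le\beta^{N+1}$, then*

$$\Xi\le\kappa N\sqrt{\varepsilon\beta^{-N-1}}.$$

**Proof.** By (4.2), $\sum_{k\ge t}\beta^{k-t}\tilde E_tc_k\le W_t$. Jensen's inequality gives

$$\sum_{k\ge t}\beta^{k-t}\tilde E_tu(c_k)\le\frac{u(\mu W_t)}\mu=\frac{u(\mu)}\mu+\mu^{\gamma-1}\big(W_t-1-\varphi(W_t)\big).$$

For $k<t$, use $u(c_k)\le u(\mu)+\mu^{\gamma-1}(c_k-\mu)$. By (4.2) again,

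$$\sum_{k<t}\beta^k\tilde E(c_k-\mu)+\beta^t\tilde E(W_t-1)=-\sum_{k<t}\beta^k\tilde E\ell_k.$$

For every $t$, the value (4.3) is therefore at most

$$\bar U-\mu^{\gamma-1}\Big(\sum_{k<t}\beta^k\tilde E\ell_k+\beta^t\tilde E\varphi(W_t)\Big).$$

Since $\mu^{\gamma-1}\ge1$, a value of at least $\bar U-\varepsilon$ forces $\tilde E\ell_t$ and $\tilde E\varphi(W_t)$ to be at most $\varepsilon\beta^{-t}$. Now apply (4.7) and Jensen's inequality. □

**Theorem 4.5** *Let $\beta<1$ and $z\in\Delta_d$. Then $U(x(z))\le\bar U$, and*

$$U(x(z))=\bar U\iff z\in D^*.$$

*If $z\in D^*$, the optimal first trades at $x(z)$ are exactly the portfolios $\Phi_0\lambda$ with $\lambda$ viable and $A_0\lambda=z$.*

**Proof.** The bound is in Lemma 4.4. If $\lambda$ is viable and $A_0\lambda=z$, the policy of Lemma 4.1 has value $\bar U$ and first trade $\Phi_0\lambda$.

Suppose that $U(x(z))=\bar U$. For every $T$, Lemma 4.4 gives policies with $\Xi$ arbitrarily small. By Lemmas 4.2 and 4.3, Lemma 2.2 applies with $\psi(\lambda)=\|A_0\lambda-z\|$. Hence $z\in D^*$.

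If $y$ is an optimal first trade, these policies can all be taken to begin with $y$. Lemma 2.2 then applies with $\psi(\lambda)=\|A_0\lambda-z\|+\|y-\Phi_0\lambda\|$. □

At $\beta=1$, the same market detects whether the domain is empty.

**Theorem 4.6** *Let $0<\gamma<1$ and $\beta=1$. If $D^*\ne\emptyset$, then $U(x)=+\infty$ for every nonzero portfolio $x$. If $D^*=\emptyset$, then $U$ is finite everywhere.*

**Proof.** Let $z\in D^*$, and let $(x_t,y_t)$ be the policy of Lemma 4.1, which consumes nothing. Choose positive numbers $f_t$ proportional to $(t+1)^{-1/\gamma}$ with sum one, and put $k_t=\sum_{i\ge t}f_i$. The policy that moves from $k_tx_t$ to $k_{t+1}y_t$ consumes

$$C(k_tx_t,k_{t+1}y_t)\ge k_{t+1}C(x_t,y_t)+f_tC(x_t,0)\ge\frac{1-a}{1+a}f_t\Gamma_t.$$

Since $\delta^tE\Gamma_t^\gamma=1$ and $\sum_t f_t^\gamma=\infty$, we obtain $U(x(z))=\infty$. Every nonzero portfolio can be exchanged for a positive multiple of $x(z)$, so the first claim follows from (2.2) and homogeneity.

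Suppose that $D^*=\emptyset$. By Lemma 2.2 with $\psi=0$, there is a $T$ such that the defects of $T$-step plans are bounded away from zero. By Lemma 4.3, so is $\Xi$, uniformly over initial portfolios and policies.

Take any policy with $W_0=1$, and let $\varepsilon=u(1)-\tilde Eu(W_{N+1})$. By (4.2), $W_t$ is a supermartingale, so $\tilde Eu(W_t)$ is nonincreasing. For $t\le N+1$,

$$\varepsilon\ge u(1)-\tilde Eu(W_t)=\tilde E\varphi(W_t)+1-\tilde EW_t\ge\tilde E\varphi(W_t)+\sum_{k<t}\tilde E\ell_k.$$

By (4.7), $\Xi\le\kappa N(\sqrt\varepsilon+\varepsilon)$. Hence $\varepsilon$ is bounded away from zero.

The same holds from phase $1$. By homogeneity, there is an $\eta>0$ such that every policy satisfies

$$\tilde E_tW_{t+N+1}^\gamma\le(1-\eta)W_t^\gamma\qquad\text{for all }t.$$

Since $c_t\le W_t$, the value (4.3) is at most $(N+1)W_0^\gamma/(\gamma\eta)$. □

## 5 Undecidability

We use the following form of Post's correspondence problem. There is a fixed list of pairs of words $(\mathsf p_j,\mathsf q_j)$, $j=1,\dots,L$, for which this question is undecidable: given distinct words $\mathsf p_0,\mathsf q_0$, are there indices with

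$$\mathsf p_0\mathsf p_{j_1}\cdots\mathsf p_{j_k}=\mathsf q_0\mathsf q_{j_1}\cdots\mathsf q_{j_k}\,?$$

We call such a sequence a *match*. The statement follows by applying the reduction to the modified correspondence problem in [10, Section 8.5] to a universal machine, since only the first pair in that reduction depends on the input.

Read words as integers in a fixed base, using only nonzero digits. Represent a pair of words with values $\alpha,\alpha'$ by

$$(1,\ \alpha,\ \alpha',\ \alpha^2,\ \alpha\alpha',\ \alpha'^2).$$

Appending the $j$-th pair multiplies this vector by a fixed nonnegative integer matrix $M_j$. The linear form $f(v)=v_4-2v_5+v_6-v_1$ takes the value $(\alpha-\alpha')^2-1$, so it is nonnegative exactly when the words differ. Let $M$ bound the row sums of all the $M_j$.

Consider the program with state $(z,b)\in[0,1]^6\times[0,1]$, control $v\in[0,1]^6$, and

$$f(v)\ge0,\qquad|v_i-z_i|\le b\quad(i=1,\dots,6),\qquad S_j(z,b,v)=(M_jv/M,\ 0).\tag{5.1}$$

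Let $z_0\in[0,1]^6$ be a positive rational multiple of the vector representing $(\mathsf p_0,\mathsf q_0)$. When $b=0$, the only possible control is $v=z$. Thus $(z_0,0)\in D^*$ if and only if there is no match. The state $(z_0,1)$ always belongs to $D^*$, because $v=0$ is available there. At that state, the control $v=z_0$ can be continued forever if and only if there is no match.

**Theorem 5.1** *For every rational $a\in(0,1)$ and $\gamma<1$, there are a market and a rational number $u^*$ for which both of the following questions about (2.1) are undecidable.*

(i) *Given a rational portfolio $x$, is $U(x)\ge u^*$?*

(ii) *Given rational portfolios $x$ and $y$, is $y$ an optimal first trade at $x$?*

**Proof.** Apply Lemma 2.1 and the construction of Section 3 to (5.1), with $\beta=1-2^{-k}$, where $k$ is the denominator of $\gamma$. The market does not depend on $(\mathsf p_0,\mathsf q_0)$. Both $(z_0,0)$ and $(z_0,1)$ admit the control $v=z_0$, so their images lie in $\Delta_d$.

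By Theorem 4.5, the portfolio corresponding to $(z_0,0)$ has value at least $\bar U$ exactly when there is no match. If $\gamma\ne0$, then $\bar U=2^{k(1-\gamma)}/\gamma$ is rational. If $\gamma=0$, then $\delta=1/2$ and $\bar U=-\log(4\rho)$. Multiplying the portfolio by the rational number $2\sqrt\rho$ moves this threshold to zero. This proves (i).

For (ii), let $x$ correspond to $(z_0,1)$, and let $y=\Phi_0\lambda$ for the decision $\lambda$ representing the control $v=z_0$. By Theorem 4.5, $y$ is optimal exactly when there is no match. □

**Theorem 5.2** *For every rational $a\in(0,1)$ and $0<\gamma<1$, it is undecidable whether one unit of cash has finite value in a given market. This holds with fixed numbers of assets and scenarios, and with fixed $\delta$ and $r>0$.*

**Proof.** Add to (5.1) a further map $S_{L+1}$ that is constant and equal to $(z_0,0)$. The new domain is nonempty if and only if it contains $(z_0,0)$, which happens if and only if there is no match. Apply Lemma 2.1 and Theorem 4.6. The input words affect the entries of the matrices but not their sizes. □

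Theorem 4.5 also limits the formulas that could describe $U$.

**Example 1.** Take $z\in[0,1]^3$, no control, the constraint $z_1\le z_2+z_3$, and $S_1(z)=S_2(z)=(z_1/2,z_2,z_3/4)$. The section of $D^*$ at $z_3=1$ is

$$\{(z_1,z_2)\in[0,1]^2:\ z_2\ge2^{-k}z_1-4^{-k},\ k=0,1,\dots\}.$$

The bounding lines are tangent to the parabola $z_2=z_1^2/4$ at $z_1=2^{1-k}$, so the section has a countably infinite set of extreme points. No countably infinite set is definable in an o-minimal structure on the real field [23]. By Theorem 4.5, the value function of the corresponding market is not definable in any such structure. In particular, it is not given by finitely many formulas and case distinctions built from arithmetic operations, powers, exponentials, and logarithms. □

## 6 Hardness of approximation

The preceding results depend on exact comparisons. For approximation we need programs that are either feasible or have a noticeable defect under every plan. We obtain them from the protocol in [21, 22].

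### The protocol

Deciding a quantified Boolean formula is PSPACE-complete [10]. We may assume that the formula is prenex, that its matrix is a conjunction of clauses on at most three distinct variables each, and that each variable occurs at most three times. For the last condition, replace the occurrences of a variable by new innermost existential variables, and join these to the original by a cycle of implications. Let $\nu$ now be the number of variables.

Start from the polynomial $1$, and multiply it by the multilinear polynomials of the clauses, one at a time. Then treat the quantifiers from the inside out. For each quantifier, first apply the linearization $f\mapsto(1-X_i)f|_{X_i=0}+X_if|_{X_i=1}$ for every variable in turn. Then, for the quantified variable $X$, replace $f$ by

$$f|_{X=0}\,f|_{X=1}\quad\text{for }\forall,\qquad 1-(1-f|_{X=0})(1-f|_{X=1})\quad\text{for }\exists.$$

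List the resulting polynomials in reverse order as $f_0,\dots,f_T$. Then $T$ is polynomially bounded, $f_T=1$, and the constant $f_0\in\{0,1\}$ is the truth value. Every $f_k$ has degree at most three in each variable. We regard them over a prime field $\mathbb F$ of order $L$, with $6T\le L\le12T$.

For each $k<T$, there are a variable $i_k$, a set $I_k\ni i_k$ of at most three variables, and an explicit map $O_k$ such that

$$f_k(v)=O_k\big(v|_{I_k},\,G_{k,v}\big)\qquad\text{for all }v\in\mathbb F^\nu.\tag{6.1}$$

Here $G_{k,v}$ is the univariate polynomial obtained from $f_{k+1}$ by fixing all variables except $i_k$ at their values in $v$. For a clause step, $I_k$ is the set of variables in the clause. For the other steps, $I_k=\{i_k\}$.

Identify the indices $j$ with the elements of $\mathbb F$. Let $v^0=0$, and obtain $v^{k+1}$ from $v^k$ by replacing coordinate $i_k$ with $j_{k+1}$. Then

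$$G_{k,v^k}(j_{k+1})=f_{k+1}(v^{k+1}).\tag{6.2}$$

### The program

We describe a standard program whose decisions are nonnegative vectors of total mass $\nu+1$. Division by $\nu+1$ puts them in the simplex.

A decision has blocks $0,\dots,T$. Block $k<T$ consists of measures $\alpha_1^k,\dots,\alpha_\nu^k$ on $\mathbb F$ and a measure $\omega^k$ on pairs $(b,G)$. Here $b\in\mathbb F^{I_k}$, and $G$ is a polynomial of degree at most three. In block $T-1$, only $G=1$ is allowed. Block $T$ is a single number.

The state has corresponding layers. For $k<T$, layer $k$ of $A_0\lambda$ lists

(a) the measures $\alpha^k_i$;

(b) the image of $\omega^k$ under $O_k$;

(c) for each $i\in I_k$, the distribution of $b_i$ under $\omega^k$, minus $\alpha_i^k$.

For $k+1<T$, layer $k+1$ of $A_j\lambda$ lists in the same positions

(a) the measures $\alpha_i^k$, with $\alpha^k_{i_k}$ replaced by a point mass at $j$ of size $\|\omega^k\|$;

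(b) the image of $\omega^k$ under $(b,G)\mapsto G(j)$;

(c) zeros.

Layer $0$ of $A_j\lambda$ is zero. Layer $T$ of $A_0\lambda$ is block $T$, and layer $T$ of $A_j\lambda$ is the total mass of blocks $T-1$ and $T$.

In layer $0$, the initial state $z$ has unit masses at $0$ in the rows (a) and a unit mass at $1$ in the rows (b). All its other entries are zero. The *free* version of the program omits the rows (b) of layer $0$. Both versions have polynomial size, since a block has at most $L^7$ pairs.

For a $T$-step plan, let $Z$ be the random sum of the initial error $\|A_0\lambda(\emptyset)-z\|$ and the $T$ norms in its defect. Let $F_k$ be the mass that $\omega^k$, in the decision at step $k$, gives to pairs with $O_k(b,G)\ne f_k(v^k)$.

**Lemma 6.1** *The initial state is in the domain of the free version. It is in the domain of the full version if the formula is true. In either version, every $T$-step plan satisfies*

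$$F_0\le6T\,EZ,\qquad\|\omega^0\|\ge1-EZ.$$

*If the formula is false, every $T$-step plan in the full version has $EZ\ge1/(6T+1)$.*

**Proof.** At step $k<T$, use only block $k$. Put unit masses at the coordinates of $v^k$ and at the pair $(v^k|_{I_k},G_{k,v^k})$. From step $T$ on, put all mass in block $T$. Equations (6.1) and (6.2) give the two feasibility claims.

Now take any plan, and consider block $k$ at step $k$. By induction on $k$, using the rows (a), the total mass that the $\alpha_i^k$ place away from the values $v_i^k$ is at most $Z$. By the rows (c), $\omega^k$ gives mass at most $2Z$ to pairs with $b\ne v^k|_{I_k}$.

Every other pair counted in $F_k$ has $G\ne G_{k,v^k}$, by (6.1). Two distinct polynomials of degree at most three agree in at most three points. By (6.2), such a pair has $G(j_{k+1})\ne f_{k+1}(v^{k+1})$ with conditional probability at least $1-3/L$. The rows (b) therefore give

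$$EF_{k+1}\ge(1-3/L)EF_k-3EZ,\qquad k+1<T.$$

In block $T-1$, the only allowed polynomial is the correct one, so $F_{T-1}\le2Z$. It follows that $(1-3/L)^TF_0\le3T\,EZ$. Since $(1-3/L)^T\ge1/2$, this is the first inequality. The second follows from the rows (a) and (c) of layer $0$.

If the formula is false, then $f_0=0$, and the rows (b) of layer $0$ give $F_0\ge1-EZ$. This proves the last claim. □

**Theorem 6.2** *Fix rational $a\in(0,1)$ and $\gamma<1$. Given a market, a portfolio $x$ of finite value in (2.1), and $\varepsilon>0$, each of the following tasks is PSPACE-hard:*

(i) *computing $U(x)$ within $\varepsilon$;*

(ii) *computing an $\varepsilon$-optimal first trade at $x$.*

*This holds when the numerators and denominators of all the data, including $\delta$ and $\varepsilon$, are written in unary. Thus neither task has a fully polynomial approximation scheme unless P = PSPACE.*

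**Proof.** Make the program $\theta$-flat by (2.3). Together with the division by $\nu+1$, this shrinks errors by at most a polynomial factor. The image of $z$ lies in $\Delta_d$, and we continue to call it $z$.

Let $N=\lceil2T/p\rceil$ and $\beta=1-1/(2N)$, so that $\beta^{N+1}\ge1/4$. Build the market of Section 3. Each of its numbers comes from fixed rationals and polynomially bounded integers by a bounded number of arithmetic operations. The unary description therefore has polynomial length.

By Lemmas 4.2–4.4, for $\varepsilon\le1/4$, a policy from $x(z)$ of value at least $\bar U-\varepsilon$ yields a plan with $EZ\le Q\sqrt\varepsilon$. Here $Q$ is an integer bounded by a fixed polynomial in the length of the formula. The first decision of the plan is obtained by rescaling the holdings of $y_0$ in $\Lambda_0$. Choose $\varepsilon=((12T+2)Q)^{-2}$, so that $EZ<1/(12T+1)$.

For (i), use the full version. If the formula is true, then $U(x(z))=\bar U$ by Theorem 4.5. If it is false, Lemma 6.1 excludes such a plan, so $U(x(z))\le\bar U-\varepsilon$. The explicit number $\bar U$ can be evaluated to the required accuracy in polynomial time. An estimate of $U(x(z))$ within $\varepsilon/3$ therefore decides the formula.

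For (ii), use the free version, in which $U(x(z))=\bar U$. An $\varepsilon$-optimal first trade determines a measure $\omega^0$ with

$$F_0\le6T\,EZ<\tfrac12(1-EZ)\le\tfrac12\|\omega^0\|.$$

More than half of its mass lies on pairs with $O_0(b,G)=f_0$. The truth value can thus be read from the trade. □

For logarithmic utility, the Appendix gives a matching upper bound for task (i).

## 7 Observations and future issues

The portfolio example inherits the main obstacle of the general theory. Its own domain is trivial, but arbitrary domains $D^*$ reappear as sets on which its value function is flat. For a cutting plane method, or any other method, Theorem 6.2 excludes a running time polynomial in the numbers of assets and scenarios, $1/(1-\delta)$, and $1/\varepsilon$, unless P = PSPACE. This is so for every positive rational cost rate, however small.

These are worst-case statements. Our markets have large, strongly correlated returns and many nearly redundant assets, and the accuracy in Theorem 6.2 becomes finer as the market grows. The proofs also use the ban on short sales and borrowing, in Lemma 4.2. We have not settled the following questions.

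(i) How many assets are needed for finiteness of the value to become undecidable?

(ii) Do the results persist when short sales are allowed, or in continuous time?

(iii) Is there a fully polynomial approximation scheme when the returns of different assets are independent, or are driven by a fixed number of factors?

## 8 Appendix

We show that, for $\gamma=0$ and $x\ne0$, the value $U(x)$ can be computed within $\varepsilon$ in space polynomial in the input length, $H=1/(1-\delta)$, and $\log(1/\varepsilon)$.

Let $B\ge2$ bound all returns and their reciprocals. Consumption at time $t$ is at most $B^t\|x\|$. Selling everything and consuming half of the cash in each period gives at least $(1-a)(2B)^{-t}\|x\|/2$. Hence

$$\big|U(x)-H\log\|x\|\big|\le M$$

for a polynomially bounded $M$. Also $U(kx)=U(x)+H\log k$, and $U$ satisfies the dynamic programming equation

$$U(x)=\sup_y\big\{\log C(x,y)+\delta E\,U(R_\xi\circ y)\big\}.\tag{8.1}$$

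Let $0<\eta\le1/2$, and take an integer $J\ge2B^2(n+1)/((1-a)\eta^2)$. Given a feasible $y$, put $y'=(1-\eta)y+\eta x$. Round each entry of $y'$ down to a multiple of $\|x\|/J$ to obtain $y''$. The function $C(x,\cdot)$ is concave and nonincreasing, so $C(x,y'')\ge(1-\eta)C(x,y)$. For each scenario,

$$C\big(R_\xi\circ y'',(1-\eta)R_\xi\circ y'\big)\ge\eta(1-a)\|R_\xi\circ y'\|-2\|R_\xi\circ(y'-y'')\|\ge0,$$

because the two norms are at least $\eta\|x\|/B$ and at most $B(n+1)\|x\|/J$, respectively. By (2.2),

$$U(R_\xi\circ y'')\ge U(R_\xi\circ y)+2H\log(1-\eta).$$

Restricting (8.1) to nonzero grid points with positive consumption therefore loses at most $6H\eta$.

Starting from $H\log\|x\|$, $k$ iterations of the restricted equation have error at most $\delta^kM+6H^2\eta$. This is below $\varepsilon/2$ for polynomially bounded $k$ and $\log J$. Evaluate the recursion depth first, enumerating grid points and scenarios and using homogeneity to normalize each portfolio. Each of the $k$ levels stores polynomially many bits, including logarithms computed to sufficient accuracy. The total space is polynomial.
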